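**Article**

Claude

*Autonomous unpublished manuscript*

# Approximation of Time-Frequency Shift Equivariant Maps by Invertible Polynomial Networks

**Abstract:** A linear map on $\mathbb C^N$ that commutes with all time-frequency shifts is a scalar. We ask whether this remains true for invertible polynomial maps, and show that it does precisely when $N$ is a prime power. For every other $N$, such maps are universal: they interpolate arbitrary finite generic data, and they approximate every continuous equivariant map in measure. For $N\ge3$, the same universality holds for every proper subgroup $\Lambda$ of $\mathbb Z_N\times\mathbb Z_N$. The rigid case is deduced from the Karpenko–Merkurjev theorem. For the universal case, we construct invertible layers that need neither an invariant splitting of the signal nor additional channels.

**Keywords:** invertible neural networks; equivariance; time-frequency shifts; polynomial automorphisms

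**MSC:** 68T07; 42C15; 14R20

## 1. Introduction

Two properties are often built into the architecture of a neural network. One is *equivariance*, which makes the network respect the symmetries of its data [1]. The other is *invertibility*, which underlies normalizing flows. A standard invertible layer is the additive coupling $(y,z)\mapsto(y,z+f(y))$ of [2]. It is equivariant if the signal space splits into two invariant subspaces and $f$ is equivariant. An irreducible representation has no such splitting, and by Schur's lemma its equivariant linear layers are scalars.

Without invertibility, equivariant approximation has been studied by Yarotsky [3] and, more recently, by Pacini et al. [4]. Lee [5] considered nonlinear maps that commute with a subgroup of time-frequency shifts, and approximated them by shallow networks for certain cyclic subgroups. Without equivariance, the expressive power of coupling layers was established by Andersén and Lempert [6] for holomorphic maps and by Teshima et al. [7] for smooth maps. Bose et al. [8] combined the two properties. They point out that their coupling layers exclude irreducible representations, and their universality theorem doubles the dimension by padding.

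In invariant theory, Kurth [9] showed that the $\mathrm{SL}_2$-equivariant polynomial automorphisms of binary forms of degree at most four are scalars. He also found an irreducible representation, of $\mathrm{SL}_3\times\mathrm{SL}_5\times\mathrm{SL}_{13}$, that has nonlinear equivariant automorphisms [10].

We work in the setting of [5]. Let $\omega=e^{2\pi i/N}$, and define the operators $(Tx)_n=x_{n-1}$, $(Mx)_n=\omega^nx_n$ and $\pi(k,\ell)=M^\ell T^k$ on $\mathbb C^N$. For a subgroup $\Lambda$ of $\mathbb Z_N\times\mathbb Z_N$, a map $F:\mathbb C^N\to\mathbb C^N$ is *$\Lambda$-equivariant* if it commutes with $\pi(\lambda)$ for all $\lambda\in\Lambda$. Equivalently, it commutes with the finite group $G_\Lambda$ that these operators generate. Polynomials are holomorphic unless stated otherwise. Our question is the following.

*Must an invertible $\Lambda$-equivariant polynomial map be linear? If not, what can such maps approximate?*

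The answer depends on the prime factorization of $N$.

**Theorem 1** (see Theorem 4 below). *Let $N$ be a prime power and $\Lambda=\mathbb Z_N\times\mathbb Z_N$. Then every injective $\Lambda$-equivariant polynomial map is of the form $x\mapsto cx$.*

A *polynomial flow* is a family of maps $\Phi_t:\mathbb C^N\to\mathbb C^N$, polynomial in $(t,x)\in\mathbb C\times\mathbb C^N$, with $\Phi_0=\mathrm{Id}$ and $\Phi_{s+t}=\Phi_s\circ\Phi_t$. A *layer* is the map $\Phi_1$ of a $\Lambda$-equivariant polynomial flow. Layers generalize polynomial additive couplings: they have Jacobian determinant one and are inverted by a change of sign. An *invertible polynomial network* is a scaling $x\mapsto cx$, $c\ne0$, followed by finitely many layers. Such a network is a $\Lambda$-equivariant polynomial map with a polynomial inverse.

**Theorem 2** (see Theorems 6 and 7 below). *Let $N\ge3$, and assume that $N$ is not a prime power or that $\Lambda\ne\mathbb Z_N\times\mathbb Z_N$.*

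*(i) There is a nonempty Zariski open set $U\subset\mathbb C^N$ with the following property. If $x_1,\dots,x_n\in U$ lie in distinct $G_\Lambda$-orbits, and so do $y_1,\dots,y_n\in U$, then some invertible polynomial network maps each $x_j$ to $y_j$.*

*(ii) For every continuous $\Lambda$-equivariant $F$, every compact $K\subset\mathbb C^N$ and every $\varepsilon>0$, some invertible polynomial network $\Psi$ satisfies*
$$\operatorname{vol}\{x\in K:\|\Psi(x)-F(x)\|>\varepsilon\}<\varepsilon .$$

Thus, for the full group, invertible polynomial maps can only rescale a signal of length $5$, $7$, $8$ or $9$, whereas they are universal for signals of length $6$ or $10$. Convergence in measure cannot be replaced by locally uniform convergence, which preserves holomorphy.

Theorem 1 is a short consequence of a theorem of Karpenko and Merkurjev [11]. Our main contribution is Theorem 2, especially for the full group, which acts irreducibly.

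### Organization of the Paper

Section 2 collects basic facts about equivariant polynomial maps and proves Theorem 1. Section 3 constructs the layers and then proves the two parts of Theorem 2. Section 4 discusses what remains open, and Appendix A contains a routine approximation argument.

## 2. Time-Frequency Shift Equivariant Polynomial Maps

### 2.1. Equivariant Polynomial Flows

For the full group $\Lambda=\mathbb Z_N\times\mathbb Z_N$, the group $G_\Lambda$ is the Weyl–Heisenberg group $\mathbb H_N=\{\omega^sM^\ell T^k\}$. It acts irreducibly on $\mathbb C^N$, its nonscalar elements have trace zero, and $MT=\omega TM$. A property holds for *generic* $x$ if it holds on a nonempty Zariski open set.

We will use the following standard averaging device (cf. Lemma 2.1 of [12]), most often with a constant map $F_0$.

**Lemma 1.** *Let a finite group $\Gamma$ act linearly on finite-dimensional spaces $Y$ and $Y'$. Let $F_0:Y\to Y'$ be polynomial, and assume that the stabilizer $\Gamma_y$ of a point $y\in Y$ fixes $F_0(y)$. Then, for a suitable polynomial $\phi:Y\to\mathbb C$, the map*
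$$F(z)=\sum_{\gamma\in\Gamma}\phi(\gamma z)\,\gamma^{-1}F_0(\gamma z)\tag{1}$$
*is $\Gamma$-equivariant and satisfies $F(y)=F_0(y)$.*

**Proof.** The map (1) is equivariant for any $\phi$. Take $\phi$ equal to $1/|\Gamma_y|$ at $y$ and to $0$ at the other points of $\Gamma y$. $\square$

We recall some facts from Section 1.19 of [13]. Polynomial flows are the flows $e^{t\xi}$ of polynomial vector fields $\xi$ that are *locally nilpotent* as derivations. If $f$ is a polynomial with $\xi f=0$, then $f\xi$ is again locally nilpotent, and $e^{f\xi}(x)=e^{f(x)\xi}(x)$. If $\xi\neq0$, then $\ker\xi$ has transcendence degree $N-1$. The Jacobian determinant of $e^{t\xi}$ is a polynomial in $(t,x)$ without zeros, so it equals one.

Let $\mathcal N_\Lambda$ be the set of $\Lambda$-equivariant locally nilpotent fields, and let $\mathcal S_\Lambda$ be the group generated by the layers $e^\xi$, $\xi\in\mathcal N_\Lambda$. The set $\mathcal N_\Lambda$ is stable under conjugation by $\mathcal S_\Lambda$. We put
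$$\mathcal D_x:=\operatorname{span}\{\xi(x):\xi\in\mathcal N_\Lambda\},$$
and call a polynomial vector field $\eta$ *admissible* if $\eta(x)\in\mathcal D_x$ for generic $x$. An admissible field need not be equivariant.

**Lemma 2.** *The admissible fields form a Lie algebra.*

**Proof.** Choose $\xi_1,\dots,\xi_d\in\mathcal N_\Lambda$ whose values form a basis of $\mathcal D_x$ for generic $x$. By Cramer's rule, a polynomial field is admissible exactly when it is a combination of the $\xi_i$ with rational functions as coefficients. Up to sign, $[\xi_i,\xi_j]$ is the derivative at $t=0$ of $(e^{t\xi_i})_*\xi_j\in\mathcal N_\Lambda$, so its value at $x$ lies in $\mathcal D_x$. The Leibniz rule now gives the claim. $\square$

### 2.2. Signals of Prime Power Length

We state the Karpenko–Merkurjev theorem using the definition of essential dimension given in [14].

**Theorem 3** (Theorem 4.1 of [11]). *Let $G$ be a finite $p$-group, let $\mathbb K$ be a field of characteristic zero containing a primitive $p$-th root of unity, and let $V$ be a faithful representation of $G$ over $\mathbb K$. Consider the $G$-stable fields $\mathbb K\subset L\subset\mathbb K(V)$ on which $G$ acts faithfully. Their least transcendence degree over $\mathbb K$ equals the least dimension of a faithful representation of $G$ over $\mathbb K$.*

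We apply this theorem to the leading form of a map, a device borrowed from Kraft and Schwarz [12].

**Theorem 4.** *Let $N$ be a prime power, and let $F:\mathbb C^N\to\mathbb C^N$ commute with all time-frequency shifts.*

*(i) If $F$ is polynomial and is injective or has constant Jacobian determinant, then $F(x)=cx$.*

*(ii) If $N\ge4$ is a power of two, and $F$ is polynomial in $x$ and $\bar x$ with constant real Jacobian determinant, then $F(x)=cx$.*

**Proof.** Put $(\mathbb K,n)=(\mathbb C,N)$ in case (i) and $(\mathbb K,n)=(\mathbb R,2N)$ in case (ii). Then $V=\mathbb C^N\cong\mathbb K^n$ is irreducible over $\mathbb K$. Indeed, in case (ii), a real subspace that is stable under multiplication by $\omega\notin\mathbb R$ is complex.

Consider any faithful representation of $\mathbb H_N$ over $\mathbb K$. As $N$ is a prime power, the central element $\omega I$ has a complex eigenvalue $\zeta$ of order $N$. On the corresponding eigenspace we have $MT=\zeta TM$, and taking determinants shows that $N$ divides its dimension. In case (ii), the same applies to $\bar\zeta\ne\zeta$. Hence the representation has dimension at least $n$.

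Since $F(\omega x)=\omega F(x)$, we have $F(0)=0$. Assume that $F\ne0$, and let $F^+$ be its homogeneous part of top degree $d\ge1$. The map $F^+$ is equivariant, so its image spans $V$. Therefore $\mathbb H_N$ acts faithfully on the field generated by the $n$ components of $F^+$. By Theorem 3, these components are algebraically independent, so $\det DF^+\not\equiv0$. Consequently,
$$\deg\det DF=n(d-1).$$
If the Jacobian determinant is constant, then $d=1$. In that case $F$ is $\mathbb K$-linear and commutes with $\omega I$, so it is complex linear, and it is scalar by Schur's lemma.

Finally, the Jacobian determinant of an injective holomorphic map has no zeros. For a polynomial map it is therefore constant. $\square$

**Remark 1.** Polynomiality matters. For every $N$, the map $x\mapsto(e^{i|x_n|^2}x_n)_n$ is a real-analytic, volume-preserving bijection that commutes with all time-frequency shifts.

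## 3. Approximation of $\Lambda$-Equivariant Maps

Throughout this section, $N$ and $\Lambda$ satisfy the assumptions of Theorem 2, and $G:=G_\Lambda$. The key step is to show that layers can move a generic signal in every direction.

**Proposition 1.** *We have $\mathcal D_x=\mathbb C^N$ for generic $x$.*

Sections 3.1 and 3.2 prove this proposition. Sections 3.3 and 3.4 derive Theorem 2 from it.

### 3.1. Proper Subgroups $\Lambda$ of $\mathbb Z_N\times\mathbb Z_N$

**Proof of Proposition 1 for proper $\Lambda$.** Enlarging $\Lambda$ shrinks $\mathcal N_\Lambda$, so we may assume that $\Lambda$ has prime index $p$. The adjoint group, which consists of the $\mu$ for which $\pi(\mu)$ commutes with $G$, then has order $p$ (Remark 2 of [5]). Let $\mu$ generate it, and let $W$ be a time-frequency shift that does not commute with $\pi(\mu)$.

Since $\pi(\mu)^p$ is scalar, we have $\pi(\mu)W=\zeta W\pi(\mu)$ with $\zeta$ of order $p$. Hence $\pi(\mu)$ has exactly $p$ eigenspaces $V_j=W^jV_0$. They are $G$-invariant and have dimension $N/p$.

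Let $p\ge3$, and put $V'=\bigoplus_{i\ne j}V_i$. A unitary operator of trace zero cannot fix a subspace of dimension greater than $N/2$ pointwise. So $G$ acts faithfully on $V'$, and a generic $y_0\in V'$ has trivial stabilizer. Lemma 1 gives an equivariant polynomial map $v:V'\to V_j$ with any prescribed value at $y_0$. The couplings $(y,z)\mapsto(y,z+tv(y))$ show that $V_j\subset\mathcal D_x$ for generic $x$.

Let $p=2$, so that $\dim V_0\ge2$. Write $x=y+Wz$ with $y,z\in V_0$. An element $g\in G$ acts by $(y,z)\mapsto(gy,\chi(g)gz)$, where $gW=\chi(g)Wg$. The stabilizer of a generic $y_0\in V_0$ acts trivially on $V_0$. By Lemma 1, there are equivariant polynomial maps $y\mapsto v(y)\in V_0$ and $y\mapsto\Omega_y$, where $\Omega_y$ is an alternating bilinear form on $V_0$, with arbitrary values at $y_0$. Then
$$(y,z)\mapsto\big(y,\ z+t\,\Omega_y(v(y),z)\,v(y)\big)$$
is a polynomial flow. It is equivariant, because its second component is linear in $z$. At a point $(y_0,z_0)$ with $z_0\ne0$, its velocity can be $Wv$ for any $v\in V_0\setminus\mathbb Cz_0$. Thus $V_1\subset\mathcal D_x$ for generic $x$, and by symmetry $V_0\subset\mathcal D_x$. $\square$

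### 3.2. The Full Group $\mathbb Z_N\times\mathbb Z_N$

Now $N$ is not a prime power, so $N=ab$ with $\gcd(a,b)=1$ and $1<a<b$. The Chinese remainder theorem identifies signals with matrices $X\in\mathbb C^{b\times a}$. It identifies the action of $\mathbb H_N$ with that of $\Gamma=\mathbb H_b\times\mathbb H_a$ given by
$$X\mapsto hXg^{-1},\qquad(h,g)\in\Gamma .$$
The translation and the modulation on $\mathbb C^a$ both have determinant $(-1)^{a-1}$. Hence
$$(\det g)^2=(\det g)^a=1,\qquad g\in\mathbb H_a.\tag{2}$$
We will also use that a nonscalar invertible matrix does not preserve a generic subspace of a given proper, nonzero dimension.

The first family of layers preserves the column space of $X$. It is suggested by the castling transform of Sato and Kimura [15].

**Lemma 3.** *For generic $X_0$, we have $X_0\nu\in\mathcal D_{X_0}$ for all $\nu\in\mathbb C^{a\times a}$ with $\nu^2=0$.*

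**Proof.** Let $w(X)\in\bigwedge^a\mathbb C^b$ be the exterior product of the columns of $X$, so that
$$w(hXg^{-1})=(\det g)^{-1}\big({\textstyle\bigwedge^a}h\big)w(X).$$
Let $X_0$ have rank $a$, and assume that no nonscalar $h\in\mathbb H_b$ preserves its column space. If $(h,g)$ fixes $w(X_0)$, then $h=\zeta I$ with $\zeta^b=1$ and $\zeta^a=\det g$. By (2), $\zeta^{a^2}=1$, so $h=I$.

Let $\Gamma$ act on $\mathbb C^{a\times b}$ by $L\mapsto Lh^{-1}$. Lemma 1 gives an equivariant polynomial map $w\mapsto L(w)$ with $L(w(X_0))X_0=I$. Put
$$Y(X)=L(w(X))X,\qquad A(X)=(\det Y)^2\,Y^{-1}\nu Y .$$
The matrix $A$ is polynomial in $X$, and $A^2=0$. From $Y(hXg^{-1})=Y(X)g^{-1}$ and (2) we get $A(hXg^{-1})=gA(X)g^{-1}$. Hence
$$\Phi_t(X)=X\big(I+tA(X)\big)$$
is equivariant. As $\det(I+tA)=1$, the map $\Phi_t$ preserves $w$. It therefore replaces $Y$ by $Y(I+tA)$, which leaves $A$ unchanged. So $\Phi_t$ is a polynomial flow, and its velocity at $X_0$ is $X_0\nu$. $\square$

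The second family moves the column space. Let $Z$ be the modulation operator on $\mathbb C^b$. We have $hZ=\chi(h)Zh$ for $h\in\mathbb H_b$, where the character $\chi$ is trivial on scalars.

**Lemma 4.** *If $\nu_0\in\mathbb C^{a\times a}$ is nilpotent of rank one, then the field $X\mapsto ZX\nu_0$ is admissible.*

**Proof.** *Step 1: a subspace attached to $X$.* Write $b=ma+r$ with $m\ge1$ and $0<r<a$. As in the theory of controllability indices [16], we consider the columns of $X,ZX,Z^2X,\dots$. Define an alternating $r$-form on $\mathbb C^a$ by
$$u_X(v_1,\dots,v_r)=\det\big[X,\ ZX,\ \dots,\ Z^{m-1}X,\ Z^mXv_1,\ \dots,\ Z^mXv_r\big].\tag{3}$$
It is nonzero for generic $X$. To see this, split $\{0,\dots,b-1\}$ into $r$ intervals of length $m+1$ followed by $a-r$ intervals of length $m$. Let the $i$-th column of $X$ be $Z^{n_i}(1,\dots,1)^T$, where $n_i$ begins the $i$-th interval. On the first $r$ standard basis vectors, (3) is then a nonzero Vandermonde determinant, up to sign.

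If $u_X\ne0$, then the kernel of $u_X$ is
$$S(X)=\{v\in\mathbb C^a: Z^mXv\in\operatorname{ran}[X,\dots,Z^{m-1}X]\}.$$
It has codimension $r$, and $u_X$ induces a nonzero top-degree form on $\mathbb C^a/S(X)$. For $h\in\mathbb H_b$ and $g\in\mathrm{GL}_a$ we have
$$u_{hXg^{-1}}(v_1,\dots,v_r)=\epsilon(h,g)\,u_X(g^{-1}v_1,\dots,g^{-1}v_r),\qquad S(hXg^{-1})=gS(X),\tag{4}$$
where $\epsilon$ is a character. We let $\Gamma$ act on alternating $r$-forms by this rule.

*Step 2: motions that preserve $u_X$.* For an $r$-dimensional subspace $R\subset\mathbb C^a$, let
$$\mathfrak n_R=\{\nu\in\mathbb C^{a\times a}:\operatorname{ran}\nu\subset R\subset\ker\nu\}.$$
All products of elements of $\mathfrak n_R$ vanish. Hence
$$\tau_{\nu,\nu'}(X)=X+ZX\nu+X\nu'=(X+ZX\nu)(I+\nu')$$
defines an action of the additive group $\mathfrak n_R\times\mathfrak n_R$, and this action preserves $X|_R$. It also preserves $u_X|_R$. Indeed, work in a basis of $\mathbb C^a$ that extends a basis $v_1,\dots,v_r$ of $R$. The columns $Z^iXv_j$, $0\le i\le m$, of (3) are unchanged, and the other columns change by linear combinations of them.

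Assume that $u_X|_R\ne0$. Then $\mathbb C^a=R\oplus S(X)$. Let $P_R(X)$ be the projection onto $R$ along $S(X)$. By (4),
$$P_R\big(X(I+\nu')\big)=(I-\nu')P_R(X)(I+\nu')=P_R(X)+\nu',\qquad\nu'\in\mathfrak n_R .$$
Two projections onto $R$ differ by an element of $\mathfrak n_R$. So for each $\nu\in\mathfrak n_R$ there is exactly one $\nu'\in\mathfrak n_R$ with $S(\tau_{\nu,\nu'}X)=S(X)$, namely
$$\nu'=P_R(X)-P_R(X+ZX\nu).\tag{5}$$
With this $\nu'$, put $\kappa^R_\nu(X)=\tau_{\nu,\nu'}(X)$. By uniqueness, $\kappa^R_{\nu_1}\circ\kappa^R_{\nu_2}=\kappa^R_{\nu_1+\nu_2}$. The map $\kappa_\nu^R$ preserves $S(X)$ and $u_X|_R$, so it preserves the whole form $u_X$. It also preserves $X|_R$.

*Step 3: an equivariant choice of $R$.* Since $0<r<a$, there is an $r$-dimensional subspace $R_0$ with $\nu_0\in\mathfrak n_{R_0}$. Let $e_1,\dots,e_r$ be a basis of $R_0$. In view of (4), a generic $X_0$ has the following properties:

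* (a) $u_{X_0}|_{R_0}\ne0$;
* (b) no nonscalar $g\in\mathbb H_a$ preserves $S(X_0)$;
* (c) $X_0e_1$ is nonzero and is not an eigenvector of any nonscalar $h\in\mathbb H_b$.

Fix such an $X_0$ for which Lemma 3 also holds. For an alternating $r$-form $u$, put
$$\delta_0(u)=u(e_1,\dots,e_r),\qquad Q_0(u)v=\sum_{i=1}^r u(e_1,\dots,e_{i-1},v,e_{i+1},\dots,e_r)\,e_i .\tag{6}$$
If $u=u_X\neq0$, then Cramer's rule in $\mathbb C^a/S(X)$ shows that $(Q,\delta)=(Q_0(u),\delta_0(u))$ satisfies
$$Q|_{S(X)}=0,\qquad Qv\equiv\delta v\pmod{S(X)}\quad\text{for all }v\in\mathbb C^a.\tag{7}$$

Let $\Gamma$ act on pairs by $(Q,\delta)\mapsto(gQg^{-1},\delta)$. By (b), the stabilizer of $u_{X_0}$ acts trivially on them. Lemma 1 turns $(Q_0,\delta_0)$ into an equivariant polynomial map with the same value at $u_{X_0}$. We write $Q(X)$ and $\delta(X)$ for its components at $u_X$. By (4), each term of (1) satisfies the linear conditions (7), so $(Q(X),\delta(X))$ satisfies them too.

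If $\delta(X)\ne0$, then $u_X\ne0$, and (7) says that $Q(X)/\delta(X)$ is a projection with kernel $S(X)$. Its range $R(X)$ satisfies
$$u_X|_{R(X)}\ne0,\qquad R(hXg^{-1})=gR(X).$$
Moreover, $\delta(X_0)\neq0$ and $R(X_0)=R_0$.

*Step 4: an equivariant choice of $\nu$.* The map $X\mapsto(u_X,XQ(X))$ is equivariant. If $(h,g)$ fixes its value at $X_0$, then $g$ is scalar by (b), and so $h$ is scalar by (c). Lemma 1 therefore gives a matrix $B(X)\in\mathbb C^{a\times a}$, polynomial in $(u_X,XQ(X))$, with
$$B(hXg^{-1})=\chi(h)\,gB(X)g^{-1},\qquad B(X_0)=\nu_0 .$$
The matrix $\nu(X)=Q(X)B(X)\big(\delta(X)I-Q(X)\big)$ transforms in the same way. It lies in $\mathfrak n_{R(X)}$ when $\delta(X)\ne0$, and $\nu(X_0)=\delta(X_0)^2\nu_0$.

*Step 5: the flow.* On the affine variety $\{\delta\ne0\}$, define
$$\Phi_t(X)=\kappa^{R(X)}_{t\nu(X)}(X).$$
By Step 2, $\Phi_t$ preserves $u_X$ and $X|_{R(X)}$. Hence it preserves $Q$, $\delta$, $R$, $XQ$ and $\nu$. It follows that $\Phi_{s+t}=\Phi_s\circ\Phi_t$. Equivariance follows from (4), the uniqueness in Step 2, and the identity
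$$Z(hXg^{-1})\,\nu(hXg^{-1})=h\,\big(ZX\nu(X)\big)\,g^{-1}.$$

The map $(t,X)\mapsto\Phi_t(X)$ is regular on $\mathbb C\times\{\delta\neq0\}$. Indeed, locally in $X$, some $r$ columns of $Q(X)$ form a basis of $R(X)$. In this basis, each projection in (5) is the quotient of the two expressions in (6). Both denominators equal the value of $u_X$ on the basis, which is nonzero and does not depend on $t$.

The generator $\xi$ of $\Phi_t$ is thus a locally nilpotent derivation of $\mathbb C[X,1/\delta]$ with $\xi\delta=0$. For large $k$, the field $\delta^k\xi$ is polynomial. It is still locally nilpotent and equivariant, so it belongs to $\mathcal N_\Lambda$. Its value at $X_0$ is
$$\delta(X_0)^{k+2}ZX_0\nu_0+X_0\nu''\qquad\text{for some }\nu''\in\mathfrak n_{R_0}.$$
The second term lies in $\mathcal D_{X_0}$ by Lemma 3. Hence $ZX_0\nu_0\in\mathcal D_{X_0}$. $\square$

**Proof of Proposition 1 for the full group.** Put $\eta_{j,\nu}(X)=Z^jX\nu$. Nilpotent matrices of rank one span $\mathfrak{sl}_a$, so $\eta_{1,\nu}$ is admissible for every $\nu\in\mathfrak{sl}_a$. We have
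$$[\eta_{1,\nu},\eta_{j,\nu'}]=\pm\eta_{j+1,[\nu,\nu']},\qquad[\mathfrak{sl}_a,\mathfrak{sl}_a]=\mathfrak{sl}_a.$$
By Lemma 2, all $\eta_{j,\nu}$ with $j\ge1$ and $\nu\in\mathfrak{sl}_a$ are admissible. The powers of $Z$ span the diagonal matrices. Hence the field that applies $\nu\in\mathfrak{sl}_a$ to one row of $X$, and vanishes on the other rows, is admissible. These fields span $\mathbb C^{b\times a}$ at every $X$ without a zero row. $\square$

**Example 1.** Let $N=6$, so that $X\in\mathbb C^{3\times2}$. Let $w$ be the cross product of the columns of $X$, put $\ell=(w_0^4,w_1^4,w_2^4)^T$, and set
$$F_\pm(X)=X\pm w_0w_1w_2\,(w\times\ell)\,\ell^TX .$$
Under $X\mapsto hXg^{-1}$, the quantities $w$, $\ell$, $w\times\ell$ and $w_0w_1w_2$ are multiplied by $(\det g)h^{-T}$, $h^{-T}$, $(\det g)h$ and $\det g$, respectively. So $F_\pm$ commute with all $36$ time-frequency shifts. The vector $w\times\ell$ lies in the column space of $X$ and is annihilated by $\ell^T$, so $F_\pm$ preserve $w$. Hence $F_+$ and $F_-$ are mutually inverse polynomial maps, of degree $25$.

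### 3.3. Interpolation

We use the following theorem of Arzhantsev, Flenner, Kaliman, Kutzschebauch and Zaidenberg.

**Theorem 5** (Proposition 1.3, Corollary 1.11 and Theorem 2.2 of [13]). *Let $\mathcal N$ be a set of locally nilpotent fields on an irreducible affine variety of dimension at least two, and let $\mathcal S$ be the group generated by their flows. Then all $\mathcal S$-orbits are locally closed. If $\mathcal N$ is stable under conjugation by $\mathcal S$, then the following also hold.*

*(i) If $\mathcal N$ spans the tangent space at a smooth point, then the orbit of that point is open.*

*(ii) If $f\xi\in\mathcal N$ whenever $\xi\in\mathcal N$ and $f\in\ker\xi$, then $\mathcal S$ acts $n$-transitively on any open orbit, for every $n$.*

By Proposition 1, the group $\mathcal S_\Lambda$ has a Zariski open orbit $U\subset\mathbb C^N$. This orbit is unique, so it is invariant under $G$ and under nonzero scalars, which normalize $\mathcal S_\Lambda$. All points of $U$ have the same stabilizer in $G$. Hence $G$ acts freely on $U$.

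**Theorem 6.** *For every $n$, the group $\mathcal S_\Lambda$ acts transitively on the set $U^{[n]}$ of $n$-tuples in $U$ whose entries lie in distinct $G$-orbits.*

**Proof.** The fields in $\mathcal N_\Lambda$ induce locally nilpotent derivations of $\mathbb C[x]^G$, and these satisfy the assumptions of Theorem 5(ii). So $\mathcal S_\Lambda$ is $n$-transitive on the open orbit $U/G$ in $\mathbb C^N/G$. This means that $G^n$ permutes the $\mathcal S_\Lambda$-orbits in $U^{[n]}$ transitively. These finitely many orbits are locally closed, and $U^{[n]}$ is irreducible. Hence one of them is open. Then all of them are open, so there is only one. $\square$

### 3.4. Approximation in Measure

Let $\xi\in\mathcal N_\Lambda$, let $f_1,\dots,f_k\in\ker\xi$ be nonconstant $G$-invariant polynomials, and let $D_1,\dots,D_k\subset\mathbb C$ be open discs. The set $A=\bigcap_if_i^{-1}(D_i)$ is invariant under $G$ and under the flow of $\xi$. We call the map that equals $e^\xi$ on $A$, and the identity elsewhere, a *truncated layer*.

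Let $\mathcal S^*$ be the group generated by $\mathcal S_\Lambda$ and all truncated layers. Its elements are equivariant, volume-preserving bijections that map $U$ onto itself. The next lemma is proved in Appendix A.

**Lemma 5.** *Every element of $\mathcal S^*$ is a limit of elements of $\mathcal S_\Lambda$, in measure on compact sets.*

We now localize the action of $\mathcal S^*$. The idea is classical for permutation groups [17]: if the supports of two permutations barely overlap, their commutator has small support.

**Lemma 6.** *There are a finite $G$-invariant set $\Sigma\subset U$, points $z_0\in\Sigma$ and $z_1\in\Sigma\setminus Gz_0$, maps $\theta_\rho\in\mathcal S^*$, and open sets $C_\rho$ with $\operatorname{vol}C_\rho\asymp\rho^{2N}$, such that the following hold as $\rho\to0$ for each compact $L\subset U$.*

*(i) The sets $C_\rho$ and $\theta_\rho(C_\rho)$ lie within distance $O(\rho)$ of $z_0$ and $z_1$, respectively.*

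*(ii) Every point of $L$ moved by $\theta_\rho$ lies in $GC_\rho$ or within distance $O(\rho)$ of $\Sigma\setminus Gz_0$.*

*(iii) The sets $\theta_\rho(L)$ lie in a fixed compact subset of $U$.*

**Proof.** By Proposition 1, there are $\xi,\eta\in\mathcal N_\Lambda$ that are linearly independent at generic points. Since $G$ is finite, each of $\ker\xi$ and $\ker\eta$ contains $N-1$ algebraically independent $G$-invariant polynomials. Choose such polynomials $f_1,\dots,f_{N-1}\in\ker\xi$. As $\eta$ is not parallel to $\xi$, some invariant $f_N\in\ker\eta$ is algebraically independent of them. Put $f=(f_1,\dots,f_N)$.

For generic $z_0\in U$, the fiber $\Sigma_0=U\cap f^{-1}(f(z_0))$ is finite, and none of $\det Df$, $\xi$, $\eta$ vanishes at any of its points. After multiplying $\xi$ and $\eta$ by a small constant, we may assume that $e^{\pm\xi}\Sigma_0$ and $e^{\pm\eta}\Sigma_0$ are disjoint from $\Sigma_0$. Put
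$$\Sigma=\Sigma_0\cup e^\xi\Sigma_0\cup e^\eta\Sigma_0,\qquad z_1=e^\xi z_0 .$$
Let $\alpha$ and $\beta$ be the truncations of $e^\xi$ and $e^\eta$ to
$$A=\{|f_i-f_i(z_0)|<\rho\text{ for all }i<N\}\quad\text{and}\quad A'=\{|f_N-f_N(z_0)|<\rho\},$$
respectively. Put $\theta_\rho=\alpha\beta\alpha^{-1}\beta^{-1}$ and $J=A\cap A'$. Let $C_\rho$ be the part of $J$ in a fixed small neighborhood of $z_0$. By the inverse function theorem, $\operatorname{vol}C_\rho\asymp\rho^{2N}$, and the part of $J$ in any compact subset of $U$ lies within distance $O(\rho)$ of $\Sigma_0$.

We claim that $\theta_\rho$ fixes every $x\notin J\cup e^\xi J\cup e^\eta J$. This is clear if $x\notin A\cup A'$. If $x\in A$, then $\beta$ fixes both $x$ and $\alpha^{-1}x$, so $\theta_\rho x=x$. If $x\in A'$, then $\alpha$ fixes both $x$ and $\beta^{-1}x$, so again $\theta_\rho x=x$. This proves the claim, and (ii) follows.

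For $x\in C_\rho$ and small $\rho$, we have $\beta^{-1}x\in A'\setminus A$, because $e^{-\eta}z_0\notin\Sigma_0$. Hence $\theta_\rho x=e^\xi x$, which gives (i). Finally, at each point $\theta_\rho$ agrees with one of at most sixteen fixed elements of $\mathcal S_\Lambda$, which gives (iii). $\square$

The properties in Lemma 6 survive conjugation by $\mathcal S_\Lambda$. By Theorem 6, we may therefore place $z_0$, $z_1$ and representatives of the other $G$-orbits in $\Sigma$ at any points of $U$ that lie in distinct $G$-orbits.

**Lemma 7.** *Let $K$ and $B$ be open, relatively compact subsets of $U$ with $\operatorname{vol}K<\operatorname{vol}B$. Assume that the $2|G|$ sets $gK$, $gB$ are pairwise disjoint, and let $W$ be their union. For every compact $L\subset U$ and every $\varepsilon>0$, some $\theta\in\mathcal S^*$ fixes $L\setminus W$ pointwise and satisfies $\operatorname{vol}(\theta(K)\setminus B)<\varepsilon$.*

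**Proof.** We may assume that $W\subset L$. Let $\mathcal T$ be the semigroup of all $\theta\in\mathcal S^*$ that map $W$ into itself and fix $L\setminus W$ pointwise. The measurable subsets of $W$, modulo null sets, form a complete metric space with distance $\operatorname{vol}(E\triangle E')$. Let $\mathcal E$ be the closure of $\{\theta(K):\theta\in\mathcal T\}$ in this space. It is stable under $\mathcal T$. Each $E\in\mathcal E$ has volume $\operatorname{vol}K$, and its $G$-translates are pairwise disjoint up to null sets.

Ekeland's principle [18] implies that, for a continuous function $\varphi\ge0$ on a complete metric space $(\mathcal E,d)$, there is a point $E$ with $\varphi(E')\ge\varphi(E)-\frac13d(E,E')$ for all $E'$. We thus obtain $E\in\mathcal E$ with
$$\operatorname{vol}(E'\setminus B)\ge\operatorname{vol}(E\setminus B)-\tfrac13\operatorname{vol}(E\triangle E'),\qquad E'\in\mathcal E .\tag{8}$$
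It suffices to show that $\operatorname{vol}(E\setminus B)=0$.

Suppose not. The set $B\setminus GE$ also has positive volume, because $\operatorname{vol}(B\cap GE)\le\operatorname{vol}E<\operatorname{vol}B$. Place $z_0$ at a Lebesgue density point of $E\setminus B$ in the open set $W\setminus B$. Place $z_1$ and the other orbit representatives of $\Sigma$ at density points of $B\setminus GE$ in $B$.

If $\theta_\rho$ moves a point $x\in L$, then it also moves $\theta_\rho x$. By Lemma 6, both points lie in $W$ for small $\rho$. Hence $\theta_\rho\in\mathcal T$.

Let $\Delta$ be the set of points of $E$ moved by $\theta_\rho$. Each of the following sets has volume $o(\rho^{2N})$:

* $C_\rho\setminus E$, by the choice of $z_0$;
* $E\cap gC_\rho$ for $g\ne I$, since up to a null set it is contained in $g(C_\rho\setminus E)$;
* the part of $E$ within distance $O(\rho)$ of $\Sigma\setminus Gz_0$, by the choice of the other points.

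Thus $\operatorname{vol}(\Delta\triangle C_\rho)=o(\rho^{2N})$. For small $\rho$, we also have $C_\rho\cap B=\emptyset$ and $\theta_\rho(C_\rho)\subset B$. The set $E'=\theta_\rho(E)=(E\setminus\Delta)\cup\theta_\rho(\Delta)$ therefore satisfies
$$\operatorname{vol}(E'\setminus B)\le\operatorname{vol}(E\setminus B)-\operatorname{vol}C_\rho+o(\rho^{2N}),$$
$$\operatorname{vol}(E\triangle E')\le2\operatorname{vol}C_\rho+o(\rho^{2N}).$$
This contradicts (8) for small $\rho$. $\square$

**Theorem 7.** *Every continuous $\Lambda$-equivariant map $F:\mathbb C^N\to\mathbb C^N$ is a limit of invertible polynomial networks, in measure on compact sets.*

**Proof.** Fix $\varepsilon>0$ and a closed ball $K$ centered at the origin. The finite unitary group $G$ has an open fundamental domain whose translates cover almost all of $\mathbb C^N$, and $U$ has full measure. So there are small open cubes $K_1,\dots,K_n\subset K$, relatively compact in $U$, with the following properties: their $G$-translates are pairwise disjoint, these translates cover $K$ up to volume $\varepsilon$, and each $F(K_j)$ has diameter less than $\varepsilon/2$.

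Since $U$ is dense and $G$ acts freely on it, we can choose open balls $B_j$, relatively compact in $U\setminus\{0\}$, whose $G$-translates are pairwise disjoint and which satisfy
$$\|y-F(x)\|<\varepsilon,\qquad x\in K_j,\ y\in B_j .$$
Take $c>0$ so small that $cK$ misses every $GB_j$ and $\operatorname{vol}(cK_j)<\operatorname{vol}B_j$ for all $j$. Let $L\subset U$ be a compact set containing all translates of all $cK_j$ and $B_j$.

Apply Lemma 7 to each pair $(cK_j,B_j)$, with tolerance $c^{2N}\varepsilon/(n|G|)$, and let $\theta$ be the composition of the resulting maps. The $j$-th map fixes $cK_i$ and $B_i$ pointwise for $i\ne j$. Hence $\theta(cx)\in B_j$ for all $x\in K_j$ outside a set of volume less than $\varepsilon/(n|G|)$.

Both $F$ and $x\mapsto\theta(cx)$ are equivariant, and $G$ is unitary. So $\|\theta(cx)-F(x)\|<\varepsilon$ on $K$, outside a set of volume at most $2\varepsilon$. By Lemma 5, we may replace $\theta$ by some $\Phi\in\mathcal S_\Lambda$ with an arbitrarily small further error in measure. The map $x\mapsto\Phi(cx)$ is an invertible polynomial network. $\square$

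**Remark 2.** The assumption $N\ge3$ is needed. For $N=2$ and $\Lambda=\langle(1,0)\rangle$, an equivariant polynomial automorphism preserves the line $x_0=x_1$, so it multiplies $x_0-x_1$ by a constant.

## 4. Discussion

For every $N\ge3$ and every subgroup $\Lambda$, we have determined which continuous equivariant maps are limits in measure of invertible equivariant polynomial maps. If $N$ is a prime power and $\Lambda$ is the full group, only the scalars are. In every other case, all of them are. Irreducibility alone therefore does not obstruct universal invertible layers. Coprime factors of $N$ supply nonlinear conserved quantities, and these play the role of the unchanged half of a coupling layer.

Two questions remain open. First, our approximation proof gives no bounds on the depth of the networks or the degree of their layers. Second, one may allow layers that are polynomial in $x$ and $\bar x$. Theorem 4(ii) shows that this does not help for the full group when $N\ge4$ is a power of two. We do not know whether it helps when $N$ is a power of an odd prime.

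## Appendix A. A Proof That Elements of $\mathcal S^*$ Are Limits of Elements of $\mathcal S_\Lambda$

For $n\ge2$, the compact set
$$\{|z|\le1-1/n\}\cup\{1+1/n\le|z|\le n,\ |\arg z|\ge1/n\}$$
has connected complement in $\mathbb C$. By Runge's theorem, the indicator function of a disc is therefore an almost everywhere limit of polynomials. Moreover, the preimage of a null set under a nonconstant polynomial is null.

Consider the truncation of $e^\xi$ to $A=\bigcap_if_i^{-1}(D_i)$. Choose polynomials $p_{i,n}$ that converge to the indicator of $D_i$ almost everywhere, and put $\phi_n=\prod_ip_{i,n}(f_i)$. Then $\phi_n\xi\in\mathcal N_\Lambda$, and $\phi_n$ converges to the indicator of $A$ almost everywhere. Hence $e^{\phi_n\xi}(x)=e^{\phi_n(x)\xi}(x)$ converges almost everywhere to the truncated layer.

Inverses of truncated layers are truncated layers, so it remains to treat products. Let $\alpha,\beta\in\mathcal S^*$ lie in the closure of $\mathcal S_\Lambda$. Choose $\alpha_n,\beta_k\in\mathcal S_\Lambda$ that converge to them almost everywhere. By continuity, $\alpha_n\beta_k\to\alpha_n\beta$ almost everywhere as $k\to\infty$. Since $\beta$ preserves volume, $\alpha_n\beta\to\alpha\beta$ almost everywhere. Thus $\alpha\beta$ lies in the closure as well. This proves Lemma 5. $\square$
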